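# A SUPERLINEARLY CONVERGENT MULTIPOINT METHOD FOR SEPARABLE NETWORKS WITH POWER-TYPE SINGULARITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit grid method of Kamesam and Meyer converges linearly on separable network problems with strongly convex, smooth costs. We add a prediction step that uses only function values. The resulting method is linearly convergent for all continuous convex costs. It converges superlinearly, measured in function evaluations, if each cost has a limiting shape under magnification at its optimal flow. This condition is implied by the hypotheses of Kamesam and Meyer. It also admits kinks and vanishing or infinite curvature of unknown order, and the optimum need not be unique or nondegenerate. On each fixed problem with semialgebraic or piecewise-analytic costs, accuracy $\varepsilon$ is certified after $O(\log\log(1/\varepsilon))$ evaluations per arc. In general the count depends on how quickly the limiting shapes are approached, and a lower bound shows that this dependence is optimal up to a constant factor. The results assume exact arithmetic and are asymptotic in $\varepsilon$.

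## 1. Introduction

The problem studied here is

$$\min\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u, \tag{1.1}$$

where $A$ is the node-arc incidence matrix of a directed network and each $f_i$ is continuous and convex on $[\ell_i,u_i]$. The costs are available only through their values, and values and arithmetic are exact. We assume that the feasible set $S$ is nonempty, that a point of $S$ is known, and, after scaling, that $0<u_i-\ell_i\le1$. The optimal set is $X^*$. The norm $\|\cdot\|$ is the maximum norm, and $\log$ has base 2.

Theorem 6.7 of [Kamesam and Meyer 82] shows that the implicit grid method converges linearly if $f$ is strongly convex and has a Lipschitz gradient. In that paper, strong convexity includes twice differentiability. Applications often violate these hypotheses. Storage arcs have linear costs, tariffs have kinks, and the pipe cost $|t|^{2.85}$ has no curvature at zero flow. Newton's method applied to this last function is itself only linearly convergent.

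We show that such singularities do not prevent superlinear convergence. A single algorithm, which is told nothing about the type or position of the singularities, reaches accuracy $2^{-N}$ with the following numbers of evaluations per arc. The implied constants may depend on the problem.

| Arc costs | Evaluations |
|---|---|
| continuous and convex | $O(N)$ |
| with a limiting shape at the optimum, which includes the hypotheses of Theorem 6.7 | $o(N)$ |
| convex and semialgebraic, subanalytic or piecewise analytic | $O(\log N)$ |

The first line is essentially known. The other two are special cases of Theorem 6.3, our main result. Section 7 gives a matching lower bound. It also shows that the shape condition cannot be replaced by infinite differentiability, or by strong convexity and a Lipschitz gradient without second derivatives.

## 2. Review of Previous Work

Iterative piecewise-linear methods were developed in [Meyer 79] and [Kamesam and Meyer 82]. Scaling algorithms followed in [Minoux 86] and [Karzanov and McCormick 97]. The proximity theorem of [Hochbaum and Shanthikumar 90] gives linear convergence to the optimal set for arbitrary convex costs. More recently, [Chen, et al 22] obtain almost-linear running time for convex flows with suitable barriers, and [Dong, et al 22] obtain a nearly linear number of subgradient queries for decomposable problems. These bounds grow at least in proportion to $\log(1/\varepsilon)$. Quadratic costs, and some other special costs, can be treated exactly in strongly polynomial time [Végh 16].

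The familiar superlinear methods need regularity at the solution. Sequential quadratic programming uses smoothness and a second-order sufficient condition [Bonnans 94]. The $\mathcal{VU}$ method of [Mifflin and Sagastizábal 05] allows kinks, but uses positive curvature along the smooth directions. Tensor methods allow some degeneracy, given uniform convexity and derivatives of high enough order [Doikov and Nesterov 22].

In one variable, rapid methods for piecewise-smooth functions appear in [Lemaréchal and Mifflin 82], [Mifflin and Strodiot 93] and [Grant-Peters and Hauser 20]. Doubly logarithmic complexity bounds for scalar root finding are proved in [Novak, et al 95] and [Root Finding 26].

We borrow several ideas. Section 4 adapts the proximity argument of Hochbaum and Shanthikumar. Treating singular and smooth variables separately is the principle of $\mathcal{VU}$ methods. Intersecting tangents at a kink is standard, and dividing a function by its derivative to remove an unknown multiplicity is Schröder's device (see [Traub 64]). The lower bound uses nested perturbations in the manner of [Nemirovski and Yudin 83]. We know of no earlier superlinear result for (1.1) that covers all semialgebraic convex costs without a nondegeneracy assumption.

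## 3. Solution Methodology

The method maintains a box known to contain an optimal solution. A grid step halves the radius of the box. To do better, we use the following observation. If $f_i$ has a power-type singularity at its optimal flow, then the singularity can be located from values of $f_i$ alone. Such an arc can be pinned at the estimated location, whatever its effect on the conditioning of (1.1). Every other arc is at a bound, nearly quadratic, or linear.

Solving the resulting model problem gives a prediction. Four further evaluations per arc and a negative cycle test then either certify a much smaller box or reject the prediction. The algorithm searches over the attempted reduction, so it needs no constants of the problem.

## 4. Error Bounds and Optimality Conditions

A *cycle* is a nonzero vector $z\in\{0,\pm1\}^n$ with $Az=0$. We write $f'(x;z)=\sum_i f_i'(x_i;z_i)$ for the directional derivative. A box $B=\prod B_i\subseteq[\ell,u]$ is *admissible* if it meets $X^*$.

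**4.1 Lemma:** If $Ad=0$ and $d\ne0$, there is a cycle $z$ with $z_id_i\ge\|d\|/n$ whenever $z_i\ne0$.

**Proof:** By flow decomposition [Ahuja, et al 93], $d$ is a sum of at most $n$ positive multiples of cycles whose signs agree with those of $d$. One of the multipliers is at least $\|d\|/n$. ∎

**4.2 Lemma:** Let $B$ be admissible, $y\in S\cap B$ and $\lambda>0$. Suppose that $f'(y+\lambda z;z)\ge0$ for each cycle $z$ such that $y+\lambda'z\in B$ for some $\lambda'>\lambda$. Then $X^*\cap B$ contains a point within $n\lambda$ of $y$.

**Proof:** Let $\bar x\in X^*\cap B$ minimize $\|\bar x-y\|_1$, and suppose $\|\bar x-y\|>n\lambda$. Lemma 4.1 gives a cycle with $z_i(\bar x_i-y_i)>\lambda$ on its support. For small $\tau>0$, each $\bar x_i-\tau z_i$ on that support lies between $y_i+\lambda z_i$ and $\bar x_i$. By convexity,

$$f(\bar x)-f(\bar x-\tau z)\ge\tau f'(y+\lambda z;z)\ge0 .$$

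Thus $\bar x-\tau z$ belongs to $X^*\cap B$ and is closer to $y$, a contradiction. ∎

For $x\in S\cap B$, let $\hat f_i$ be the piecewise-linear interpolant of $f_i$ at the ends of $B_i$ and at the points of $x_i+\lambda\mathbb Z$ in $B_i$. Let $AP(x,\lambda,B)$ be the problem of minimizing $\hat f=\sum\hat f_i$ over $S\cap B$. This is the implicit grid subproblem, restricted to $B$.

**4.3 Proposition:** If $B$ is admissible, each solution $y$ of $AP(x,\lambda,B)$ is within $n\lambda$ of $X^*\cap B$.

**Proof:** Segments have length at most $\lambda$. For a cycle as in Lemma 4.2 we therefore have $0\le\hat f'(y;z)\le f'(y+\lambda z;z)$. ∎

We say that $y\in S\cap B$ *passes the $\lambda$-test* if

$$f(y+2\lambda z)\ge f(y+\lambda z)\quad\text{for every cycle } z \text{ with } y+2\lambda z\in B. \tag{4.1}$$

To check this, give arc $i$ the length $f_i(y_i+2\lambda e)-f_i(y_i+\lambda e)$ in each direction $e=\pm1$ for which $y_i+2\lambda e\in B_i$. The two lengths of one arc have a nonnegative sum. Hence (4.1) holds exactly when this graph has no negative cycle. At most four values of each $f_i$ are needed.

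**4.4 Proposition:** Let $B$ be admissible. A point that passes the $\lambda$-test is within $2n\lambda$ of $X^*\cap B$. Every point of $S\cap B$ within $\lambda$ of $X^*\cap B$ passes it.

**Proof:** If (4.1) holds, convexity gives $f'(y+2\lambda z;z)\ge0$, and Lemma 4.2 applies with $2\lambda$.

Now let $\|y-\bar x\|\le\lambda$ with $\bar x\in X^*\cap B$, and let $y+2\lambda z\in B$. Then $\bar x+\lambda z\in B$, and $z_i(y_i+\lambda z_i-\bar x_i)\ge0$ for all $i$. Therefore

$$f(y+2\lambda z)-f(y+\lambda z)\ge\lambda f'(\bar x;z)\ge0 .\qquad∎$$

## 5. Local Approximation of the Arc Costs

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Any bounded function of $r$ that tends to zero with $r$ is dominated by a multiple of some modulus. Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

**5.1 Definition:** The cost $f_i$ has a *profile with modulus $\omega$* at $\bar t\in(\ell_i,u_i)$ if it is affine near $\bar t$, or if the following holds. There are a constant $C$ and a function

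$$\phi(t)=c_+t_+^{\,s}+c_-t_-^{\,s},\qquad s\ge1,\quad c_\pm\ge0,\quad c_++c_->0, \tag{5.1}$$

such that, for every small $r>0$, some affine function $l_r$ and some $H_r>0$ satisfy

$$\left|\frac{f_i(\bar t+rt)-l_r(t)}{H_r}-\phi(t)\right|\le C\,\omega(r)\qquad(|t|\le1). \tag{5.2}$$

The form (5.1) is no restriction once a limiting shape exists. The argument is the usual one from the theory of regular variation.

**5.2 Proposition:** If $(f_i(\bar t+rt)-l_r(t))/H_r$ converges uniformly on $[-1,1]$ to a non-affine function as $r\to0$, then $f_i$ has a profile at $\bar t$.

**Proof:** Call the limit $\phi$, and fix $0<\rho\le1$. Comparing the scales $r$ and $\rho r$ shows that $\phi(\rho t)-c(\rho)\phi(t)$ is affine, where $c(\rho)=\lim H_{\rho r}/H_r$. This limit exists and is continuous in $\rho$, as one sees by applying a second difference that does not annihilate $\phi$. Since $c$ is multiplicative and $c(1)=1$, we have $c(\rho)=\rho^s$ for some $s$.

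The nonzero, locally finite measure $\mu=\phi''$ on $(-1,1)$ thus satisfies $\mu(\rho E)=\rho^{s-1}\mu(E)$. It follows that either $s=1$ and $\mu$ is concentrated at $0$, or $s>1$ and $\mu$ has a density proportional to $|t|^{s-2}$ on each side. Up to an affine term, this is (5.1). ∎

**5.3 Proposition:** The cost $f_i$ has a profile at an interior point $\bar t$ in each of the following cases.

(a) It is twice differentiable at $\bar t$, with $f_i''(\bar t)>0$.

(b) It is semialgebraic, subanalytic or piecewise analytic (analytic on finitely many closed pieces), or it is an analytic function plus a finite sum of terms $c|t-t_0|^p$. Here one can take $\omega(r)=r^\gamma$ for some $\gamma\in(0,1]$.

(c) It is definable in an o-minimal expansion of the real field, and $\psi(t)=f_i(\bar t+t)+f_i(\bar t-t)-2f_i(\bar t)$ satisfies $\psi(t)\ge t^P$ for some $P$ and all small $t>0$.

**Proof:** Case (a) is Taylor's formula. For the others, choose a subgradient $v$ at $\bar t$ and put $\psi_\pm(t)=f_i(\bar t\pm t)-f_i(\bar t)\mp vt\ge0$.

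In case (b), each of $\psi_\pm$ either vanishes near $0$ or has the form $b_\pm t^{s_\pm}+O(t^{s_\pm+\delta})$ with $b_\pm,\delta>0$. For subanalytic functions, which include the semialgebraic ones, this follows from Puiseux expansion [Bierstone and Milman 88]. We have $s_\pm\ge1$ because $f_i$ is Lipschitz near $\bar t$. If both functions vanish, $f_i$ is affine near $\bar t$. Otherwise take the least exponent $s$ that occurs, and $H_r=r^s$.

In case (c), a definable function of one variable is $C^1$ just to the right of $0$ and has a one-sided limit there [van den Dries 98]. Thus $t\psi'(t)/\psi(t)\to s\in[1,\infty]$ and $\psi_\pm/\psi\to c_\pm$. The bound $\psi(t)\ge t^P$ excludes $s=\infty$. Integration gives $\psi_\pm(rt)/\psi(r)\to c_\pm t^s$. The convergence is uniform on $[0,1]$, since the functions are monotone and the limit is continuous. ∎

### 5.4 The model of one arc

Let a center $x_i$, a radius $r$ and a ratio $\theta\le1/2$ be given.

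If $x_i-4r<\ell_i$, *pin* the arc at $p_i=\ell_i$. Failing that, if $x_i+4r>u_i$, pin it at $p_i=u_i$.

Otherwise put $g(t)=f_i(x_i+rt)$ and $h=\theta^2$. At $t=\pm2,\pm3$ compute

$$g_1(t)=\frac{g(t+h)-g(t)}h,\qquad g_2(t)=\frac{g_1(t)-g_1(t-h)}h,\qquad g_3(t)=\frac{g_2(t+h)-g_2(t)}h .$$

This takes 16 evaluations, all with $|t|\le4$. Set $D=g_1(2)-g_1(-2)\ge0$, and apply the first rule whose condition holds.

**R1.** If $|g_3(2e)|>\theta D$ for some $e\in\{1,-1\}$, choose such an $e$. Let $\hat\sigma$ be the zero of the affine function that agrees with $g_2/g_3$ at $2e$ and $3e$.

**R2.** If $|g_2(2)-g_2(-2)|>\theta D$, let $\hat\sigma$ solve
$$g_1(2)+g_2(2)(t-2)=g_1(-2)+g_2(-2)(t+2).$$

**R3.** If $g_2(2)<\theta D$, let $\hat\sigma$ solve
$$g(2)+g_1(2)(t-2)=g(-2)+g_1(-2)(t+2).$$

**R4.** Otherwise leave the arc unpinned, with a convex quadratic model $M_i$ satisfying
$$M_i'(x_i+rt)=\frac{g_1(-2)+D(t+2)/4}{r}.$$

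Under R1, R2 or R3, pin the arc at $p_i=x_i+r\hat\sigma$.

**5.5 Lemma:** Let $x_i^*$ be an endpoint of $[\ell_i,u_i]$, or a point at which $f_i$ has a profile with modulus $\omega$. There are $r_i,\theta_i,C_i>0$ with the following property. If

$$r\le r_i,\qquad\theta\le\theta_i,\qquad\omega(r)\le\theta^8,\qquad|x_i-x_i^*|\le r,$$

then the construction involves no division by zero, and one of the following holds.

(P) The arc is pinned, and $|p_i-x_i^*|\le C_i\theta^2r$.

(L) The arc is unpinned, and $f_i$ and $M_i$ are affine with the same slope on $[x_i-r,x_i+r]$.

(Q) The arc is unpinned. For $e=\pm1$ and $|t-x_i|\le r$, the inequality $e(t-x_i^*)>C_i\theta^2r$ implies $eM_i'(t)>f_i'(x_i^*;e)$.

**Proof:** See Appendix.

## 6. Algorithm Based on Certified Prediction

Let $B$ be an admissible box lying within distance $r$ of a point $x\in S\cap B$. A *trial of length $a$* consists of three steps, with $\theta=2^{-a}$.

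1. Apply 5.4 to every arc. The trial fails if a division by zero occurs.
2. Give each pinned arc the two-segment cost $M_i(t)=W|t-p_i|$, where
$$W=1+\sum_{i\text{ unpinned}}\max_{B_i}|M_i'| .$$
Compute a minimizer $y$ of $M=\sum M_i$ over $S\cap B$.
3. The trial *succeeds* if $y$ passes the $\lambda$-test with $\lambda=\theta r/(2n)$.

Let $\nu(k)$ be the exponent of the largest power of 2 that divides $k$.

**6.1 Algorithm:**

*Step 0:* Choose $x^0\in S$. Set $B^0=[\ell,u]$, $N_0=0$, $a_0=1$ and $k=1$.

*Step 1:* With $x=x^{k-1}$, $B=B^{k-1}$ and $r=2^{-N_{k-1}}$, make a trial of length $2^{1+\nu(k)}a_{k-1}$. After each failure halve the length and try again, down to length 1. At the first success, let $x^k$ be the point found, let $a_k$ be the length used, and go to Step 3.

*Step 2 (grid step):* If all trials fail, let $x^k$ solve $AP(x,r/(2n),B)$, and set $a_k=1$.

*Step 3:* Set $N_k=N_{k-1}+a_k$ and $B^k=B\cap\{x':\|x'-x^k\|\le2^{-N_k}\}$. Increase $k$ by one and return to Step 1.

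**6.2 Theorem:** For arbitrary continuous convex costs, the iterates converge to a point $x^*\in X^*$, and

$$\|x^k-x^*\|\le2^{-N_k}\le2^{-k}.$$

The first $k$ iterations contain at most $3k$ trials. If $k'$ of these iterations use a grid step, each $f_i$ is evaluated at most $60k+(4n+1)k'$ times.

**Proof:** See Appendix.

Let $K(N)$ be the least $k$ with $N_k\ge N$. For a modulus $\omega$, define

$$\Lambda(j)=\log\frac1{\omega(2^{-j})},\qquad\Sigma_\omega(N)=\sum_{j=0}^{N-1}\frac1{1+\Lambda(j)} .$$

Since $\Lambda(j)\to\infty$, we have $\Sigma_\omega(N)=o(N)$.

**6.3 Theorem:** Let $x^*$ be the limit in Theorem 6.2. Suppose that $f_i$ has a profile with modulus $\omega$ at $x_i^*$ whenever $\ell_i<x_i^*<u_i$. Then only finitely many grid steps occur, and

$$K(N)\le20\,\Sigma_\omega(N)+C ,$$

where $C$ may depend on the problem and the run, but not on $N$. Thus accuracy $2^{-N}$ is certified after at most $1200\,\Sigma_\omega(N)+O(1)$ evaluations of each cost, and

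$$\|x^k-x^*\|^{1/k}\to0 .$$

**Proof:** See Appendix.

No condition is placed on arcs whose optimal flow is at a bound, on the multipliers, or on the uniqueness of the optimum. The coefficient of $\Sigma_\omega$ does not depend on the network.

**6.4 Corollary:**

(a) If each $f_i$ is twice differentiable with $f_i''>0$, the algorithm converges superlinearly and uses $o(N)$ evaluations per arc. This case contains that of Theorem 6.7 in [Kamesam and Meyer 82].

(b) If each $f_i$ is of a type listed in Proposition 5.3(b), the algorithm uses $O(\log N)$ evaluations per arc. There are $c,\gamma>0$, depending on the problem and the run, with

$$\|x^k-x^*\|\le2^{-c\,e^{\gamma k/20}} .$$

**Proof:** Apply Proposition 5.3, taking one modulus for all arcs. For $\omega(r)=r^\gamma$ we have $\Sigma_\omega(N)\le1+(1+\ln N)/\gamma$. Finally, $k=K(N_k)$. ∎

### 6.5 Computational Aspects

A trial requires one convex quadratic flow problem and one negative cycle test. A grid step is a linear flow problem with $O(n^2)$ arcs. Flow problems with separable convex quadratic costs, linear terms included, can be solved in strongly polynomial time [Végh 16]. The ratios $2^{-a}$ are obtained by squaring, with at most $1+\nu(k)$ new squarings in iteration $k$.

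The total number of arithmetic operations is therefore $K(N)$ times a polynomial in the size of the network. In Corollary 6.4(b), the arithmetic work as well as the number of evaluations is $O(\log\log(1/\varepsilon))$ for each fixed problem. This counts operations on real numbers. It is not a bound on bit complexity, and we report no numerical experiments.

## 7. Lower Bounds on the Number of Evaluations

A *method* evaluates the costs at adaptively chosen points, using measurable and possibly randomized rules. For $N=1,2,\dots$ in turn, it announces a point $y^N$ after a total of $T(N)$ evaluations. It is *valid* on a problem with unique solution $x^*$ if $\|y^N-x^*\|\le2^{-N}$ for all large $N$. No certificate is required.

Consider two arcs forming a directed cycle, with $b=0$ and bounds $[0,1]$.

**7.1 Theorem:** There is an absolute constant $c>0$ with the following property. For each method and each class below, there is a problem in the class on this network for which, almost surely, either the method is not valid or the stated bound holds for all large $N$.

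(a) For any modulus $\omega$: costs in $C^2$ with $\frac12\le f_i''\le\frac32$ and $|f_i''(t)-f_i''(t')|\le\omega(|t-t'|)$. Here $T(N)\ge c\,\Sigma_\omega(N)$.

(b) Costs whose derivatives have all difference quotients in $[\frac12,\frac32]$. Here $T(N)\ge cN$.

(c) Strictly convex costs in $C^\infty$. Here $T(N)\ge cN$.

**Proof:** See Appendix.

The costs in (a) have profiles with modulus $\omega$ at every interior point. Hence Theorem 6.3 is optimal up to an absolute factor for every modulus, although the algorithm does not know $\omega$. Parts (b) and (c) show that the profile hypothesis cannot simply be omitted.

## 8. Conclusions

The linear rate of the implicit grid method can be improved to a superlinear rate under weaker hypotheses. What matters is that the costs have limiting shapes at the optimum, and the speed at which these shapes are approached determines the best possible rate. Costs whose magnifications oscillate, and costs with infinitely flat points such as $e^{-1/t^2}$, are covered only by the linear bound. The iteration at which the fast rate begins depends on the problem.

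## Appendix

### Proof of Lemma 5.5

If $x_i^*$ is a bound and $r$ is small, the arc is pinned exactly there. If $x_i^*$ is interior and $r$ is small, the arc is not pinned by the two opening tests of 5.4. If $f_i$ is affine near $x_i^*$, then $D=g_2=g_3=0$, so R4 applies and (L) holds.

In the remaining case put $\sigma=(x_i^*-x_i)/r\in[-1,1]$ and $\Phi(t)=\phi(t-\sigma)$. Adding an affine function to $g$, or multiplying $g$ by a positive number, changes neither the rule selected nor $\hat\sigma$. These operations also preserve (Q). Apply (5.2) with radius $5r$, and use the homogeneity of $\phi$ and the bound $\omega(5r)\le5\omega(r)\le5h^4$. We may then assume

$$g(t)=\Phi(t)+O(h^4)\qquad(|t|\le4).$$

All implied constants in this proof are independent of $r$, $\theta$ and $\sigma$.

The evaluation points satisfy $3/2\le|t|\le4$. In this range $\Phi$ is smooth, with derivatives bounded uniformly in $\sigma$. Hence, at $t=\pm2,\pm3$,

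$$g_j(t)=\Phi^{(j)}(t)+O(h)\qquad(j=1,2,3). \tag{A.1}$$

In particular,

$$D=s\left[c_+(2-\sigma)^{s-1}+c_-(2+\sigma)^{s-1}\right]+O(h)$$

is bounded above and bounded away from zero. Recall that $h=\theta^2$. For small $\theta$, a quantity of order $O(h)$ is thus less than $\theta D$, while a quantity bounded away from zero exceeds $\theta D$ in absolute value. There are four cases.

*Case 1: $s\notin\{1,2\}$.* On a side whose coefficient $c_\pm$ is zero, $g_3=O(h)$. On a side with a positive coefficient, $\Phi'''$ is bounded away from zero at the two points used, and

$$\frac{\Phi''(t)}{\Phi'''(t)}=\frac{t-\sigma}{s-2}.$$

So R1 applies, on a side of the second kind. By (A.1), $g_2/g_3=(t-\sigma)/(s-2)+O(h)$ at both points. Therefore $\hat\sigma=\sigma+O(h)$.

In the other three cases $g_3=O(h)$, so R1 does not apply.

*Case 2: $s=2$ and $c_+\ne c_-$.* Here $g_2(\pm2)=2c_\pm+O(h)$, so R2 applies. The coefficients of its two lines differ by $O(h)$ from those of $2c_+(t-\sigma)$ and $2c_-(t-\sigma)$. The lines meet at $\sigma+O(h)$.

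*Case 3: $s=1$.* Here $g_2=O(h)$, so R2 does not apply and R3 does. Its lines are $O(h)$ perturbations of $c_+(t-\sigma)$ and $-c_-(t-\sigma)$. Since $c_++c_->0$, they meet at $\sigma+O(h)$.

Cases 1 to 3 give (P).

*Case 4: $s=2$ and $c_+=c_-$.* Here $g_2(\pm2)=2c_++O(h)$, so R4 applies. By (A.1),

$$rM_i'(x_i+rt)=2c_+(t-\sigma)+O(h)\qquad(|t|\le1).$$

By convexity, both one-sided derivatives of $g$ at $\sigma$ lie between its chord slopes on $[\sigma-h,\sigma]$ and $[\sigma,\sigma+h]$. These slopes are $O(h)$. Thus (Q) holds if $C_i$ is large enough. ∎

### Proof of Theorem 6.2

By Propositions 4.3 and 4.4 and induction, each $B^k$ is admissible and contains $x^k$. The sets $X^*\cap B^k$ are nonempty, compact and nested, and their diameters tend to zero. Their common point $x^*$ satisfies $\|x^k-x^*\|\le2^{-N_k}$. Also $N_k\ge k$.

Iteration $j$ contains at most $2+\nu(j)+\log a_{j-1}-\log a_j$ trials. The logarithms telescope, $a_0=1$, and $\sum_{j\le k}\nu(j)\le k$. So the first $k$ iterations contain at most $3k$ trials. A trial uses at most $16+4$ values of each cost, and a grid step uses at most $4n+1$. ∎

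### Proof of Theorem 6.3

We first show that a whole range of trial lengths is bound to succeed.

**Lemma:** There are $\bar a$ and $\bar N$ such that, in any iteration $k$ with $N_{k-1}\ge\bar N$, a trial of length $a$ succeeds whenever $\bar a\le a\le\Lambda(N_{k-1})/8$.

**Proof:** Write $B=B^{k-1}$ and $r=2^{-N_{k-1}}$, and note that $x^*\in B$. Let $C_*=\max C_i$, with the constants of Lemma 5.5. Choose $\bar N$ and $\bar a$ so that

$$2^{-\bar N}\le\min_i r_i,\qquad2^{-\bar a}\le\min\Big\{\min_i\theta_i,\ \frac1{2n^2C_*}\Big\}.$$

The upper bound on $a$ says that $\omega(r)\le\theta^8$. So Lemma 5.5 applies to every arc.

Let $I$ be the set of arcs in case (L), and put

$$Y=\{x\in X^*\cap B:\ x_i=x_i^*\text{ for all }i\notin I\}.$$

This set is compact and contains $x^*$. Let $y$ be the point computed in the trial, and let $\bar x\in Y$ minimize $\|y-\bar x\|_1$. We claim that

$$\|y-\bar x\|\le nC_*\theta^2r. \tag{A.2}$$

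Suppose not. Lemma 4.1 gives a cycle $z$ with $z_i(y_i-\bar x_i)>C_*\theta^2r$ on its support. In $S\cap B$, the direction $z$ is feasible at $\bar x$ and the direction $-z$ is feasible at $y$. Hence

$$f'(\bar x;z)\ge0,\qquad M'(y;-z)\ge0. \tag{A.3}$$

For a pinned arc on the cycle, (P) gives $z_i(y_i-p_i)>0$. Such an arc contributes $-W$ to $M'(y;-z)$, while all unpinned arcs together contribute at most $W-1$. By (A.3), the cycle contains no pinned arc.

Every arc on the cycle therefore satisfies $z_iM_i'(y_i)\ge f_i'(\bar x_i;z_i)$, with equality in case (L) and strict inequality in case (Q). Summing and using (A.3),

$$0\ge\sum_{z_i\ne0}z_iM_i'(y_i)\ge f'(\bar x;z)\ge0 .$$

Thus all arcs of the cycle belong to $I$, and $f'(\bar x;z)=0$. Their costs are affine on $B$. So $\bar x+\tau z\in Y$ for small $\tau>0$, and this point is closer to $y$ than $\bar x$ is. This contradiction proves (A.2).

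By the choice of $\bar a$, the right side of (A.2) is at most $\theta r/(2n)$. Proposition 4.4 shows that the trial succeeds. ∎

We now count iterations. The concavity of $\omega$ gives

$$\Lambda(0)=0,\qquad\Lambda(j)\le\Lambda(j+1)\le\Lambda(j)+1. \tag{A.4}$$

In particular $\Lambda(j)\le j$, so $\Sigma_\omega(N)\ge\ln N$.

For large $k$, let $q_k$ be the largest power of 2 not exceeding $\Lambda(N_{k-1})/8$. The $q_k$ are nondecreasing and tend to infinity. Choose a power of two $k_0\ge\bar a$ such that $q_{k_0}\ge\bar a$ and $N_{k_0-1}\ge\bar N$.

The first trial of iteration $k_0$ has length at least $2k_0$. All lengths are powers of 2, so the lemma gives $a_{k_0}\ge\bar a$, with no grid step. By induction and the lemma, every later iteration also ends with a successful trial, and

$$a_k\ge\min\{2a_{k-1},\,q_k\}\ge\bar a\qquad(k>k_0). \tag{A.5}$$

Consider the iterations with $k_0<k<K(N)$. They are of two kinds.

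*Iterations with $a_k<q_k$.* By (A.5), the quantity $\min\{a_k,q_k\}$ never decreases, and it at least doubles in each iteration of this kind. It lies between 1 and $N$. So there are at most $\log N\le2\,\Sigma_\omega(N)$ such iterations.

*Iterations with $a_k\ge q_k$.* Here $\Lambda(N_{k-1})<16a_k$, and (A.4) gives

$$\sum_{j=N_{k-1}}^{N_k-1}\frac1{1+\Lambda(j)}\ \ge\ \frac{a_k}{1+\Lambda(N_{k-1})+a_k}\ \ge\ \frac1{18}.$$

These ranges of $j$ are disjoint and lie below $N$. So there are at most $18\,\Sigma_\omega(N)$ such iterations.

Altogether $K(N)\le20\,\Sigma_\omega(N)+k_0+1$. The evaluation count follows from Theorem 6.2. Since $k=K(N_k)=o(N_k)$, we have $N_k/k\to\infty$, which is the last assertion. ∎

### Proof of Theorem 7.1

Feasible flows have $x_1=x_2=t$. We construct a random function $G$ on $[0,1]$ and take $f_1=f_2=G/2$. In parts (b) and (c), set $\omega\equiv1$, so that $\Lambda\equiv0$ and $\Sigma_\omega(N)=N$.

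*Construction.* Fix two smooth functions $\psi$ and $\chi$ with compact support in $(-1,1)$, such that

- $\psi(v)=-2v$ for $|v|\le\frac12$;
- $v^2+\chi(v)$ is convex, and is constant for $|v|\le\frac12$.

For the second, take $v^2+\chi(v)=1+\int_1^v\eta$, where $\eta$ is smooth, odd and nondecreasing, vanishes on $[0,\frac12]$, and equals $2v$ for $v\ge\frac34$.

Let $\delta\le\frac14$ be a small absolute constant with $\delta\max|\psi''|\le1$. Let $\xi_0,\xi_1,\dots$ be independent fair signs. Put $\rho_j=1$ in parts (a) and (b), and $\rho_j=1/(j+1)$ in part (c). Starting from $m_0=h_0=\frac12$, $w_0=1$ and $G_0(t)=(t-\frac12)^2$, define

$$\delta_j=\delta\,\omega(h_j),\qquad h_{j+1}=\delta_jh_j,\qquad m_{j+1}=m_j+\xi_jh_{j+1},\qquad w_{j+1}=\rho_jw_j,$$

$$G_{j+1}(t)=G_j(t)+w_jh_j^2\,\big[(1-\rho_j)\chi+\rho_j\xi_j\delta_j\psi\big]\Big(\frac{t-m_j}{h_j}\Big).$$

Let $I_j=(m_j-h_j,m_j+h_j)$. The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. By induction, $G_j''>0$ everywhere, and $G_j(t)=w_j(t-m_j)^2+\text{const}$ on $I_j$.

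The $G_j$ converge in $C^1$ to a convex function $G$, which equals $G_j$ outside $I_j$. The derivative $G'$ has opposite signs at the two ends of each $I_j$. Hence the unique minimizer $t^*$ lies in every $I_j$.

*Regularity.* In parts (a) and (b), the second derivative of the $j$th added term vanishes outside $I_j\setminus I_{j+1}$. It is bounded by $C\delta\omega(h_j)$ and has Lipschitz constant $C\delta\omega(h_j)/h_j$, with $C$ absolute. Because these sets are disjoint, $|G_j''-2|\le1$ for all $j$. This places the costs in class (b).

In part (a) the second derivatives also converge uniformly. By the concavity of $\omega$, the second derivative of each added term changes by at most $2C\delta\omega(|t-t'|)$ between $t$ and $t'$. At most two terms contribute for a given pair of points. So the costs are in class (a) if $\delta$ is small.

In part (c), the $p$th derivative of the $j$th added term is $O(h_j^{2-p}/j!)$, with $h_j=\delta^j/2$. These bounds are summable for each $p$, so $G\in C^\infty$. Also $G''>0$ except at $t^*$, so $G$ is strictly convex.

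*Information.* Fix the random choices of the method. The interval $I_j$ and the values of $G$ outside it depend only on $\xi_0,\dots,\xi_{j-1}$. The same is therefore true of the first evaluation point in $I_j$, if there is one.

Let $E_j$ be the event that this point exists and lies in $I_{j+1}$. The event is determined by $\xi_0,\dots,\xi_j$. Its probability given $\xi_0,\dots,\xi_{j-1}$ is at most $\frac12$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely at least $J/3$ of the events $E_0,\dots,E_{J-1}$ fail, for all large $J$.

Any evaluation in $I_J$ is preceded by an evaluation in $I_j\setminus I_{j+1}$ for each $j<J$ at which $E_j$ fails. Consequently:

$$\text{almost surely, for all large }J,\text{ at least }J/3\text{ evaluations precede any evaluation in }I_J. \tag{A.6}$$

*From announcements to evaluations.* Let $L_j$ be the least integer with $2^{-L_j}\le h_j/4$. These numbers are not random. Modify the method as follows: whenever $j$ is a perfect square, follow the announcement of $y^{L_j}$ by evaluations at those of the points $y_1^{L_j}\pm2\cdot2^{-L_j}$ that lie in $[0,1]$.

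If the announcement is accurate, the two points lie on opposite sides of $t^*$, each at distance at most $3h_j/4$. One of them then lies in $I_j$, since $I_j$ extends at least $h_j$ on one side of $t^*$.

Apply (A.6) to the modified method. Almost surely, validity implies $T(L_j)+2\sqrt j+2\ge j/3$ for all large squares $j$. Since $T$ is nondecreasing, we obtain $T(N)\ge J/4$ for all large $N$, where $J$ is defined by $L_J\le N<L_{J+1}$.

Finally,

$$L_{j+1}-L_j\le1+\log(1/\delta)+\Lambda(L_j),$$

and $\Lambda$ is nondecreasing. Each range $[L_j,L_{j+1})$ thus contributes at most an absolute constant to $\Sigma_\omega$. Hence $\Sigma_\omega(N)\le C(J+1)$, and the asserted bound follows.

This holds for almost every choice of the signs and of the method's randomness. By Fubini's theorem, one choice of signs works for almost every run of the method. ∎

## References

1. Ahuja, R. K., Magnanti, T. L., and Orlin, J. B., *Network Flows*, Prentice Hall, 1993.
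2. Bierstone, E. and Milman, P. D., "Semianalytic and subanalytic sets", Publ. Math. IHÉS, 67, 1988.
3. Bonnans, J. F., "Local analysis of Newton-type methods for variational inequalities and nonlinear programming", Applied Mathematics and Optimization, 29, 1994.
4. Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S., "Maximum flow and minimum-cost flow in almost-linear time", arXiv:2203.00671, 2022.
5. Doikov, N. and Nesterov, Yu., "Local convergence of tensor methods", Mathematical Programming, 193, 2022.
6. Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G., "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", arXiv:2208.03811, 2022.
7. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
8. Grant-Peters, J. and Hauser, R., "A seven-point algorithm for piecewise smooth univariate minimization", arXiv:2012.06553, 2020.
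9. Hochbaum, D. S. and Shanthikumar, J. G., "Convex separable optimization is not much harder than linear optimization", Journal of the ACM, 37, 1990.
10. Kamesam, P. V. and Meyer, R. R., "Multipoint methods for separable nonlinear networks", Computer Sciences Technical Report #468, University of Wisconsin, Madison, 1982.
11. Karzanov, A. V. and McCormick, S. T., "Polynomial methods for separable convex optimization in unimodular linear spaces with applications", SIAM Journal on Computing, 26, 1997.
12. Lemaréchal, C. and Mifflin, R., "Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions", Mathematical Programming, 24, 1982.
13. Meyer, R. R., "Two-segment separable programming", Management Science, 25, 1979.
14. Mifflin, R. and Sagastizábal, C., "A VU-algorithm for convex minimization", Mathematical Programming, 104, 2005.
15. Mifflin, R. and Strodiot, J.-J., "A rapidly convergent five-point algorithm for univariate minimization", Mathematical Programming, 62, 1993.
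16. Minoux, M., "Solving integer minimum cost flows with separable convex cost objective polynomially", Mathematical Programming Study 26, 1986.
17. Nemirovski, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
18. Novak, E., Ritter, K., and Woźniakowski, H., "Average-case optimality of a hybrid secant-bisection method", Mathematics of Computation, 64, 1995.
19. [Root Finding 26] "Minimax-optimal root finding for monotone concave functions", arXiv:2612.46638.
20. Traub, J. F., *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.
21. Végh, L. A., "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", SIAM Journal on Computing, 45, 2016.
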